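# A short proof of the pinning theorem for networks with fast Markovian switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly coupled systems whose coupling matrix and pinned nodes are driven by a finite irreducible Markov chain. Han, Lu, Li and Chen stated that such a network is stabilized almost surely if its average network is stabilized and the switching is fast. We give a short elementary proof, which reduces the problem to one scalar delay inequality. It assumes the QUAD condition on the nodes, contraction of the average network in a weighted Euclidean norm, and an explicit bound on the mixing of the chain. It needs no Lipschitz condition, and it also gives exponential stability in mean square. The speed condition of the original statement, $\min_i q_i>1/(r\Delta)$ for some integer $r$, is insufficient, as an example shows. We prove that statement with its other hypotheses unchanged and with an explicit real $r>0$, which has to depend on the jump probabilities.

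## 1. Introduction

Pinning control steers a network to a common trajectory by applying feedback at some of its nodes. On a fixed strongly connected graph, one controller can be enough [2]. When links and controllers change rapidly, one expects the average network to decide stability. For deterministic switching, this principle was studied in [3].

Han, Lu, Li and Chen [1] considered couplings and controllers driven by a Markov chain. Their first two theorems follow from one application of Dynkin's formula. Their principal result, Theorem 3, concerns fast switching. Its proof uses double integrals over time windows, counts the jumps in each window, and assumes Lipschitz node dynamics. An event-triggered variant, also for Lipschitz nodes, appears in [4].

There are several other routes to results of this kind.

- The perturbed Lyapunov function method [5, 6] solves a Poisson equation for the chain and adds the solution to the Lyapunov function. One checks that the sum is still positive, bounds the derivative of the correction along the flow, and applies Dynkin's formula. See [7] for the reduction of rapidly switching equations to averaged ones.
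- For linear systems, [8] gives a brief proof from Kurtz's random Trotter product formula, without an explicit threshold.
- In discrete-time stochastic approximation, one conditions on the iterate one mixing time earlier [9, 10, 11]. A Lipschitz bound controls the change of the iterate in between.

The last approach is the closest to ours, and we take the conditioning idea from it. In place of the earlier state itself, we use the solution of the average system started from that state, a familiar object in averaging theory. QUAD then controls the error directly, and the nonlinearity drops out of every estimate. What remains is the inequality
$$
\dot v(t)\le -2c\,v(t)+2\eta\,v(t-h)
$$
for the mean square error $v$. The proof uses the Cauchy–Schwarz inequality and one application of the Markov property. It needs no Poisson equation, Dynkin formula, martingale theorem or averaging theorem.

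Theorem 3 of [1] cannot be proved exactly as printed. Its speed condition holds for every chain once the integer $r$ is large, and the conclusion can fail even with $r=1$ (Example 1). We prove that, under the remaining hypotheses, sufficiently fast switching does stabilize the network. Corollary 2 is the original statement, with the original $\Delta$ and a valid choice of $r$.

Section 2 fixes the model. Section 3 records, for completeness, the standard criterion for general switching speeds. Section 4 contains the main proof. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|A\|_\infty=\max_{i,j}|a_{ij}|$, and $A^s=(A+A^\top)/2$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Positive definite matrices are symmetric.

Let $\sigma_t$ be an irreducible continuous-time Markov chain on $\mathbb S=\{1,\dots,N\}$, $N\ge2$, with generator $Q=[q_{ij}]$, invariant distribution $\pi$ and natural filtration $\mathcal F_t$. Its jump rates are $q_i=-q_{ii}$, and its jump probabilities are $p_{ij}=q_{ij}/q_i$ for $j\ne i$. The initial distribution is arbitrary. We measure the distance from equilibrium by
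$$
d(h)=\max_i\sum_j\big|(e^{hQ})_{ij}-\pi_j\big|.
$$
The following is Doeblin's classical estimate. We need it only to express our criterion through the rates $q_i$.

**Lemma 1.** *Let $q=\min_iq_i$, let $p$ be the least positive $p_{ij}$, and put $\theta=(p/5)^N$. Then $d(h)\le2(1-\theta)^{\lfloor qh/N\rfloor}$.*

*Proof.* Choose a state $\ell$ with $q_\ell=q$. From any state, some path of at most $N-1$ jumps leads to $\ell$. With probability at least $[p(1-e^{-1})]^{N-1}e^{-N}\ge\theta$, the chain follows this path, waits at most $1/q$ before each jump, and then stays at $\ell$ longer than $N/q$. So every entry in column $\ell$ of $e^{(N/q)Q}$ is at least $\theta$.

Subtracting $\theta$ from that column leaves a nonnegative matrix with row sums $1-\theta$, and does not change the action on row vectors of sum zero. The $\ell^1$ norm of such a vector therefore shrinks by the factor $1-\theta$ in each period $N/q$, and it never increases. Apply this to $e_i-\pi$, where $e_i$ is the $i$th unit row vector. $\square$

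**Definition 1.** Let $G$ be positive definite and $\beta>0$. A continuous map $f:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ belongs to $\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ if, for all $\xi,\zeta,t$,
$$
(\xi-\zeta)^\top G\,[f(\xi,t)-f(\zeta,t)-\alpha\Gamma(\xi-\zeta)]\le-\beta\|\xi-\zeta\|^2 .
$$

For such an $f$, fix a solution $s(t)$, $t\ge0$, of $\dot s=f(s,t)$. The pinned network is
$$
\dot x^k=f(x^k,t)+\kappa\sum_{j=1}^m l_{kj}(\sigma_t)\Gamma x^j+\kappa\epsilon\,C_{kk}(\sigma_t)\Gamma(s-x^k),\qquad k=1,\dots,m. \tag{1}
$$
Here $\kappa,\epsilon>0$. Each $L(i)=[l_{kj}(i)]$ has nonnegative off-diagonal entries and zero row sums, and each $C(i)$ is diagonal with entries $0$ or $1$.

Stack the errors $y^k=x^k-s$ into $y\in\mathbb R^{mn}$. Then
$$
\dot y=F(y,t)+M(\sigma_t)y,\qquad M(i)=[\kappa L(i)-\kappa\epsilon C(i)]\otimes\Gamma,
$$
where $F(y,t)$ has blocks $f(s+y^k,t)-f(s,t)$.

Between jumps, the right side is continuous and one-sided Lipschitz, and it vanishes at $y=0$. So forward solutions exist for all time, are unique, and depend continuously on the initial value. On bounded time intervals, $y$ and $\dot y$ have deterministic bounds, which justifies differentiating expectations. Differential inequalities below hold for almost every time.

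We take $y(0)$ deterministic. A random initial value independent of the chain is handled by conditioning, with a finite second moment for the mean square statements.

**Definition 2.** System (1) is *exponentially stable in mean square* if $\mathbb E\|y(t)\|^2\le Ke^{-\delta t}\|y(0)\|^2$ for some $K,\delta>0$ and all $t\ge0$. It is *stable almost surely* if $y(t)\to0$ with probability one for every $y(0)$.

## 3. Pinning general switching networks

The next result is Theorem 1 of [1] with a factor $\frac12$ restored. Example 2 shows that the statement fails without this factor. The proof is the standard one, and Section 4 does not use it.

**Theorem 1.** *Suppose $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ and there are diagonal positive definite matrices $P_i$ with*
$$
\{P_i[\alpha I_m+\kappa L(i)-\kappa\epsilon C(i)]\otimes G\Gamma\}^s+\tfrac12\sum_jq_{ij}P_j\otimes G\le0,\qquad i\in\mathbb S. \tag{2}
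$$
*Then (1) is exponentially stable in mean square.*

*Proof.* Put $V=y^\top(P_{\sigma_t}\otimes G)y$. The process $P_{\sigma_t}-\int_0^t\sum_jq_{\sigma_uj}P_j\,du$ is a martingale. The product rule, QUAD and (2) therefore give
$$
\frac d{dt}\mathbb EV=\mathbb E\Big[2y^\top(P_{\sigma_t}\otimes G)\dot y+\sum_jq_{\sigma_tj}\,y^\top(P_j\otimes G)y\Big]\le-2\beta\min_i\lambda_{\min}(P_i)\,\mathbb E\|y\|^2 .
$$
Since $V$ is comparable to $\|y\|^2$, the claim follows. $\square$

**Remark 1.** The slow switching criterion in Theorem 2 of [1] is unaffected by the factor. If $\Gamma=I_n$ and
$$
q_i\max_j\lambda_{\max}(P_j)\le-\lambda_{\max}\big(\{P_i[\alpha I_m+\kappa L(i)-\kappa\epsilon C(i)]\}^s\big)\quad\text{for all }i,
$$
then (2) holds, because $\sum_jq_{ij}P_j\le q_i\max_j\lambda_{\max}(P_j)I_m$.

## 4. Pinning rapidly switching networks

Fix a diagonal positive definite matrix $P$. We work with the inner product and norm
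$$
\langle u,w\rangle=u^\top(P\otimes G)w,\qquad |u|=\langle u,u\rangle^{1/2},
$$
and write $\underline\lambda,\bar\lambda$ for the extreme eigenvalues of $P\otimes G$. Put
$$
S(i)=\{P[\alpha I_m+\kappa L(i)-\kappa\epsilon C(i)]\otimes G\Gamma\}^s,\qquad \bar S=\sum_i\pi_iS(i),
$$
and, as in [1], $K_1=\beta\lambda_{\min}(P)$ and $K_3=\lambda_{\max}(\bar S)$.

We split the error equation into its average and a fluctuation. With $\bar M=\sum_i\pi_iM(i)$,
$$
\dot y=g(y,t)+B(\sigma_t)y,\qquad g(y,t)=F(y,t)+\bar My,\qquad B(i)=M(i)-\bar M .
$$
Thus $g(0,t)=0$ and $\sum_i\pi_iB(i)=0$. Two constants matter:
$$
c=\frac{K_1-K_3}{\bar\lambda},\qquad b=\max_i\max_{|u|=1}|B(i)u| .
$$
If $K_3<K_1$, then summing the QUAD inequalities with weights $P_{kk}$ gives
$$
\langle u-w,\;g(u,t)-g(w,t)\rangle\le-(K_1-K_3)\|u-w\|^2\le-c|u-w|^2. \tag{3}
$$
So the *average system* $\dot z=g(z,t)$ contracts at rate $c$.

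**Theorem 2.** *Suppose $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ and $K_3<K_1$. If, for some $h>0$,*
$$
\eta:=b\,\big[\,d(h)+e^{2bh}-1\,\big]<c, \tag{4}
$$
*then (1) is exponentially stable in mean square and stable almost surely.*

*Proof. Step 1: comparison with the average system.* For any solution $z$ of the average system, (3) gives $\frac12\frac d{dt}|y-z|^2\le b|y|\,|y-z|$. Hence $\frac d{dt}|y-z|\le b|y|$. The choice $z\equiv0$ shows that
$$
|y(t')|\le e^{b(t'-t)}|y(t)|\qquad(t'\ge t). \tag{5}
$$
Now fix $t\ge h$, put $w=y(t-h)$, and let $z$ be the solution with $z(t-h)=w$. Then $|z(t)|\le|w|$ by (3), and integration gives $|y(t)-z(t)|\le(e^{bh}-1)|w|$. So at time $t$, with $B=B(\sigma_t)$,
$$
\langle y,By\rangle-\langle z,Bz\rangle\le b\,|y-z|\,(|y|+|z|)\le b\,(e^{2bh}-1)|w|^2. \tag{6}
$$

*Step 2: conditioning.* The vector $z(t)$ is a continuous function of $w$, so it is $\mathcal F_{t-h}$-measurable. By the Markov property and $\sum_j\pi_jB(j)=0$,
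$$
\mathbb E\big[\langle z,Bz\rangle\,\big|\,\mathcal F_{t-h}\big]=\sum_j\big[(e^{hQ})_{\sigma_{t-h},\,j}-\pi_j\big]\langle z,B(j)z\rangle\le b\,d(h)|w|^2. \tag{7}
$$
Also, (3) gives $\frac12\frac d{dt}|y|^2\le-c|y|^2+\langle y,By\rangle$. Put $v(t)=\mathbb E|y(t)|^2$. Taking expectations and using (6) and (7), we get
$$
\dot v(t)\le-2c\,v(t)+2\eta\,v(t-h)\qquad(t\ge h). \tag{8}
$$

*Step 3: decay.* Since $\eta<c$, there is $\delta>0$ with $\delta+2\eta e^{\delta h}=2c$. By (8), the usual Krasovskii functional
$$
e^{\delta t}v(t)+2\eta e^{\delta h}\int_{t-h}^te^{\delta u}v(u)\,du
$$
is nonincreasing for $t\ge h$. Together with (5) on $[0,h]$, this gives $v(t)\le Ke^{-\delta t}v(0)$ for a constant $K$. In particular, $\sum_{k\ge0}|y(k)|^2$ has finite expectation, so $y(k)\to0$ almost surely. By (5), $y(t)\to0$ almost surely. $\square$

**Remark 2.** No bound on the growth of $f$ was used. For instance, $f(\xi)=\xi-\xi^3$ is allowed. The hypothesis $K_3<K_1$ holds whenever $G\Gamma$ is symmetric positive semidefinite and the average matrices $\bar L=\sum_i\pi_iL(i)$ and $\bar C=\sum_i\pi_iC(i)$ satisfy
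$$
\{P(\alpha I_m+\kappa\bar L-\kappa\epsilon\bar C)\}^s\le0, \tag{9}
$$
since then $K_3\le0$.

**Remark 3.** The Markov property enters only in (7). The theorem therefore holds for any right-continuous $\mathbb S$-valued signal with finitely many jumps in bounded intervals, provided that
$$
\sum_j\big|\mathbb P(\sigma_t=j\mid\mathcal F_{t-h})-\pi_j\big|\le d(h)\quad\text{almost surely, for all }t\ge h,
$$
with a probability vector $\pi$ and a number $d(h)$ satisfying (4). This form suits mobile agents, whose graph need not be Markovian. We do not estimate $d(h)$ for a particular mobility model.

Lemma 1 turns (4) into a condition on the jump rates.

**Corollary 1.** *Suppose $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ and $K_3<K_1$. Choose $h>0$ and an integer $k\ge1$ with $b(e^{2bh}-1)<c/2$ and $2b(1-\theta)^k<c/2$. If $\min_iq_i\ge Nk/h$, then both conclusions of Theorem 2 hold.*

Multiplying $Q$ by a positive constant changes none of $\pi,b,c,\theta$. So the network is stabilized once all rates are multiplied by a large enough common factor.

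We now compare this with Theorem 3 of [1]. That theorem assumes QUAD, condition (9), and a Lipschitz constant $L_f$ for $f(\cdot,t)$. With $A(i)=S(i)-\bar S$, its remaining constants are
$$
K_2=\max_i\|S(i)\|,\qquad \rho=\frac{2K_2}{\underline\lambda}+\frac{2K_1}{\bar\lambda},
$$
$$
K_4=mn\Big[(1+L_f^2)\max_i\|A(i)\|_\infty+\max_{i,j}\|A(i)M(j)\|_\infty\Big].
$$
It takes a number $\Delta>0$ satisfying an inequality which, after division by $1-e^{-\rho\Delta}$, reads
$$
K_4\Delta e^{\rho\Delta}<(K_1-K_3)\,\underline\lambda^2/\bar\lambda^2. \tag{10}
$$
It then asserts almost sure stability if $\min_iq_i>1/(r\Delta)$ for some $r\in\mathbb N$.

Inequality (10) forces $K_3<K_1$, so Corollary 1 already covers every network considered there, once the switching is fast enough. The same proof also works with the original $\Delta$.

**Corollary 2.** *Suppose $f\in\mathrm{QUAD}(G,\alpha\Gamma,\beta)$ has Lipschitz constant $L_f$, and $\Delta>0$ satisfies (10). Then $\gamma:=c-K_4\Delta e^{\rho\Delta}/\underline\lambda$ is positive. Choose an integer $k\ge1$ with $2b(1-\theta)^k<\gamma$, and put $r=1/(2Nk)$. If $\min_iq_i>1/(r\Delta)$, then (1) is exponentially stable in mean square and stable almost surely.*

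*Proof.* By (10), $K_4\Delta e^{\rho\Delta}/\underline\lambda<c\,\underline\lambda/\bar\lambda\le c$, so $\gamma>0$. We repeat the proof of Theorem 2 with $h=\Delta/2$ and with $w$ in place of $z(t)$. Only (6) needs a substitute.

QUAD gives $\frac d{dt}|y|^2\le2K_2\|y\|^2\le\rho|y|^2$. For each $j$ we have $\langle y,B(j)y\rangle=y^\top A(j)y$. Since $\|X\|\le mn\|X\|_\infty$ for $mn\times mn$ matrices,
$$
\frac d{dt}\,y^\top A(j)y=2y^\top A(j)\big[F(y,t)+M(\sigma_t)y\big]\le2K_4\|y\|^2 .
$$
Integrating over $[t-h,t]$ and then taking $j=\sigma_t$, we obtain
$$
\langle y(t),By(t)\rangle-\langle w,Bw\rangle\le K_4\Delta e^{\rho\Delta}|w|^2/\underline\lambda=(c-\gamma)|w|^2 .
$$
Thus (8) holds with $\eta=b\,d(\Delta/2)+c-\gamma$. Lemma 1 gives $b\,d(\Delta/2)\le2b(1-\theta)^k<\gamma$, so $\eta<c$ and Step 3 applies. $\square$

## 5. Examples

In both examples $n=1$, $G=\Gamma=1$, $s\equiv0$ and $f(\xi,t)=(\alpha-\beta)\xi$.

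### 5.1. Large jump rates alone do not suffice

**Example 1.** Take $m=2$, $\alpha=2$, $\beta=1$, $\kappa=4$, $\epsilon=1$ and $P=I_2$. There are two modes. In the first,
$$
L=\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad C=\mathrm{diag}(0,1),
$$
and in the second the two nodes are exchanged. The chain has four states: states $1,2$ select the first mode and states $3,4$ the second. Put $q_{12}=q_{21}=q_{34}=q_{43}=\Lambda>0$, and let all other off-diagonal rates equal $1/2$.

Then $\pi$ is uniform and $\bar S=4\bar L\le0$. Hence (9) holds, $K_1=1$ and $K_3=0$. Fix a $\Delta$ satisfying (10), which does not involve $\Lambda$. Since $q_i=\Lambda+1$, all hypotheses of Theorem 3 of [1] hold with $r=1$ when $\Lambda$ is large.

However, the mode changes at rate $1$ from every state. The times between mode changes are therefore independent exponential variables of mean $1$, whatever $\Lambda$ is. In the first mode,
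$$
\dot y^1=y^1,\qquad \dot y^2=4y^1-7y^2 .
$$
Positive initial values stay positive, and after a stay of length $\tau$,
$$
y^2(\tau)\ge\tfrac12e^{\tau}(1-e^{-8\tau})\,y^1(0).
$$
The nodes then exchange roles. So from one mode change to the next, the error of the unpinned node is multiplied by at least $\frac12e^\tau(1-e^{-8\tau})$. The logarithm of this factor has mean
$$
1-\ln2-\sum_{j\ge1}\frac1{j(8j+1)}>1-0.7-0.21>0 .
$$
By the strong law of large numbers, $y$ is almost surely unbounded.

The same happens for any fixed $r$, so $r$ must depend on the jump probabilities. The gap in [1] lies in a conditional expectation given the present state, which is evaluated with the unconditional law of the chain. That law approaches equilibrium at any switching speed. The quantity that has to be small is the conditional bias in (7).

### 5.2. A single intermittently pinned node

**Example 2.** Take $m=1$, $L=0$, $C(1)=0$, $C(2)=1$ and $q_{12}=q_{21}=q$.

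(a) Let $P=1$ and $\kappa\epsilon=2\alpha$, with $\alpha>\beta$. Then $b=\alpha$, $c=\beta$ and $\dot y=(-c\pm b)y$. The two moments $\mathbb E[y^2\mathbf 1_{\{\sigma_t=i\}}]$ solve a linear system whose largest eigenvalue is $-2c-q+\sqrt{q^2+4b^2}$. So exponential stability in mean square holds exactly when $q>(b^2-c^2)/c$.

Here $d(h)=e^{-2qh}$. With $h$ defined by $e^{2bh}=1+c/(2b)$, condition (4) becomes
$$
q>\frac{b\ln(2b/c)}{\ln(1+c/(2b))}\sim\frac{2b^2}{c}\ln\frac{2b}{c}\qquad(b/c\to\infty).
$$
In this example, Theorem 2 is sharp up to a logarithmic factor.

(b) Let $\alpha=1$, $\beta=0.1$, $\kappa\epsilon=4$, $q=1.5$, $P_1=3$ and $P_2=1$. Without the factor $\frac12$, condition (2) holds with equality in both states. A chain started in state $1$ stays there until time $t$ with probability $e^{-1.5t}$, and on that event $y(t)^2=e^{1.8t}y(0)^2$. Hence $\mathbb E\,y(t)^2\ge e^{0.3t}y(0)^2$, and the system is not stable in mean square.

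## 6. Conclusion

For QUAD node dynamics and a contracting average network, pinning stability under fast Markovian switching follows from the delay inequality (8). To derive it, we compare the network with the average system started $h$ time units earlier and condition on that earlier time. This proves the fast switching theorem of [1], with its speed condition corrected. Under the explicit mixing condition (4), it gives almost sure stability and exponential stability in mean square without a Lipschitz assumption.
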